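# An Elementary Derivation of the Pattern Maximum Likelihood of 1112234

Claude

*Autonomous unpublished manuscript*

Abstract—**The pattern maximum likelihood (PML) distribution of a sample is the distribution most likely to produce the sample's pattern of repetitions. Among patterns of length at most seven, the last to be settled was 1112234. Acharya, Das, Orlitsky and Pan showed that its PML distribution is uniform over five symbols by bounding the support size by 17 and then solving polynomial systems on a computer. We give a short, self-contained proof that can be checked by hand. Two first-order optimality conditions bound the support size directly by five, and one of them then forces uniformity. The proof gives uniqueness among all distributions, including those with infinite support or a continuous part.**

## I. INTRODUCTION

Pattern maximum likelihood (PML) estimates the probabilities of a source without regard to which symbol carries which probability [1]. It keeps only the *pattern* of the sample, which records the positions holding equal symbols, and selects a distribution under which that pattern is most likely. For example, *aaabbcd* has pattern 1112234. Its empirical distribution is $(\frac37,\frac27,\frac17,\frac17)$, but its PML distribution is $(\frac15,\frac15,\frac15,\frac15,\frac15)$.

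Such statements can be hard to prove even for short patterns, since the alphabet size is itself unknown. Patterns of length at most four were treated in [1], and the results of [2] left 1112234 as the only open pattern of length at most seven. Acharya, Das, Orlitsky and Pan [3] settled it in four steps:

1. They excluded a continuous part.
2. They used a theorem of Timofte [4] to show that there are at most three distinct probabilities.
3. They bounded the support size by 17 through numerical estimates.
4. They found the critical points in the remaining cases by computing resultants in MATHEMATICA.

Theirs is the only earlier proof known to us. The same polynomials occur in the inducibility problem for complete multipartite graphs [5]. There Liu, Ma and Zhu [6] recently found the maximizer when the multiplicities are not all one and satisfy $\binom{\mu_{\max}-\mu_{\min}}{2}<\mu_{\min}$. The pattern 1112234 does not meet this condition.

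Our proof needs no bound on the number of distinct probabilities, no enumeration of critical points and no machine computation. It studies one quantity, the rate $D$ at which the pattern probability grows as two probabilities are brought closer together. At a maximum, $D\ge0$ for every pair and $D=0$ for every unequal pair. With six or more symbols, we show that these conditions cannot all hold among the two largest and two smallest probabilities. With four or five symbols, $D$ is positive for the largest and smallest, so these must be equal.

Several of the tools are borrowed. Rescaling part of a distribution and perturbing its two smallest probabilities both appear in [1, Theorems 3 and 6]. Varying the product of two probabilities while fixing their sum is a classical device, used for example in [6, Claim 3.3]. Taking elementary symmetric polynomials as coordinates underlies Riener's proof [7] of Timofte's theorem. Our main contribution is the reduction to five symbols in Lemmas 4 and 5.

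Section II fixes notation, Section III derives the two optimality conditions, and Section IV applies them.

## II. NOTATION

### A. Patterns

To form the pattern of a sequence, number its distinct symbols $1,2,\ldots$ as they are first encountered. We write $1^{\mu_1}2^{\mu_2}\cdots m^{\mu_m}$ for the pattern consisting of $\mu_1$ ones, then $\mu_2$ twos, and so on. Thus 1112234 has *multiplicities* $\mu=(3,2,1,1)$.

### B. Pattern probabilities

A distribution $P$ consists of *atoms* $p_1\ge p_2\ge\cdots$, each of positive mass, and a continuous part of mass $q=1-\sum_i p_i\ge0$. Samples from the continuous part almost surely never repeat. We refer to an atom by its mass, although different atoms may have equal masses.

We also work with pieces of a distribution, which we do not normalize. For any finite measure $R$, let $R_{\mu_1\cdots\mu_m}$ be the product measure of the set of sequences with pattern $1^{\mu_1}\cdots m^{\mu_m}$. If $R$ consists of atoms $r_1,r_2,\ldots$, then

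$$R_{\mu_1\cdots\mu_m}=\sum_{i_1,\ldots,i_m\ \text{distinct}} r_{i_1}^{\mu_1}\cdots r_{i_m}^{\mu_m},$$

where the sum is over ordered tuples. For example, $R_1$ is the total mass, $R_2=\sum_i r_i^2$, and $R_{11}=R_1^2-R_2$.

If $R$ is divided into disjoint pieces $A$ and $B$, each symbol of a pattern comes from one of them. Hence

$$R_\mu=\sum_{I\subseteq\{1,\ldots,m\}}A_{(\mu_i)_{i\in I}}\,B_{(\mu_i)_{i\notin I}},\tag{1}$$

where a factor with an empty subscript is 1.

### C. PML distribution

The probability that seven independent samples from $P$ have pattern 1112234 is

$$F(P)\stackrel{\text{def}}{=}P_{3211}.$$

A *PML distribution* of 1112234 is a maximizer of $F$.

A maximizer exists [1, Theorem 1]. Indeed, the nonincreasing nonnegative sequences with sum at most 1 form a compact set under coordinatewise convergence. By inclusion–exclusion, $F$ is a polynomial in the power sums $P_2,\ldots,P_7$, and these are continuous on that set because $p_i\le1/i$.

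From now on, $P$ is an arbitrary PML distribution of 1112234. Clearly $F(P)>0$.

## III. VARIATIONAL APPROACH FOR FINDING THE PML

We first vary a single atom. This gives the familiar fixed-point equation of the EM algorithm, and with it instances of the known fact that the empirical distribution majorizes the PML distribution.

**Lemma 1.** *We have $p_1\le\frac37$, $\;p_1+p_2\le\frac57$, and $P_2\le\frac{15}{49}<\frac13$.*

*Proof:* Let $N_i$ be the number of times the $i$th atom occurs among the seven samples, and let $\mathbb E$ denote expectation conditioned on the pattern 1112234. Regard $F$ as a polynomial in $p_i$ with all other masses fixed. Its term of degree $j$ is the probability that the pattern occurs with $N_i=j$, so $p_i\,\partial F/\partial p_i=F\cdot\mathbb E N_i$.

If $p_i$ is replaced by $p_i+h$, normalizing divides $F$ by $(1+h)^7$. Optimality at $h=0$ therefore gives $\partial F/\partial p_i=7F$, that is,

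$$7p_i=\mathbb E N_i.$$

The pattern forces $N_1\le3$, $N_1+N_2\le5$ and $\sum_iN_i^2\le15$. The three bounds follow, the last because $(\mathbb EN_i)^2\le\mathbb EN_i^2$. ∎

Next we vary two atoms $x$ and $y$. Let $s=x+y$, let $R$ be the rest of $P$, and define

$$D(x,y)\stackrel{\text{def}}{=}R_{32}-R_{311}+s\left(R_{31}-\tfrac32R_{211}\right)+(x-y)^2R_{21}+sxy\,R_{11}.\tag{2}$$

**Lemma 2.** *With $s$ and $R$ fixed, the derivative of $F$ with respect to the product $xy$ is $2D(x,y)$. Every two atoms of $P$ satisfy $D(x,y)\ge0$, with equality if $x\ne y$.*

*Proof:* Put $t=xy$. By (1),

$$\begin{aligned}F={}&R_{3211}+2sR_{321}+(s^2-2t)R_{311}+(s^3-3st)R_{211}\\&+2tR_{32}+2stR_{31}+2t(s^2-2t)R_{21}+st^2R_{11}.\end{aligned}$$

Differentiating in $t$ and using $s^2-4t=(x-y)^2$ gives $2D(x,y)$. Redistributing the mass $s$ between the two atoms realizes every $t\in[0,s^2/4]$. The value of $t$ at $P$ is positive, and it is interior when $x\ne y$. The claims follow from optimality. ∎

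## IV. PML OF 1112234

We begin by reducing to a finite alphabet. This reduction is known [1, Corollary 5], [3, Lemma 1], but for our pattern it follows from a single inequality.

**Lemma 3.** *$P$ has finitely many atoms and no continuous part.*

*Proof:* Summing over the atom that occurs three times and applying Lemma 1,

$$\begin{aligned}P_{311}-P_{32}&=\sum_ip_i^3\left[(1-p_i)^2-2(P_2-p_i^2)\right]\\&=\sum_ip_i^3\left[3\left(p_i-\tfrac13\right)^2+2\left(\tfrac13-P_2\right)\right]>0.\end{aligned}$$

By the union bound, removing a piece of mass $\epsilon$ changes each of $P_{311}$ and $P_{32}$ by at most $5\epsilon$. So if there were infinitely many atoms, $D(p_j,p_{j+1})$ would tend to $P_{32}-P_{311}<0$, contrary to Lemma 2.

If $q>0$, turn a continuous piece of mass $\epsilon$ into an atom, and let $R$ be the rest of $P$. By (1), this changes $F$ by $\epsilon^2(R_{311}-R_{32})+\epsilon^3R_{211}$. The change is positive for small $\epsilon$, contradicting optimality. ∎

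Thus $P=(p_1,\ldots,p_k)$, and $k\ge4$ since $F(P)>0$. The next two lemmas rule out $k\ge6$. For such $k$, name the two largest and two smallest atoms and their sums by

$$a=p_1,\quad b=p_2,\quad x=p_{k-1},\quad y=p_k,\qquad \sigma=a+b,\quad s=x+y.$$

Let $W=(p_3,\ldots,p_{k-2})$ be the middle atoms and $w=W_1$ their total mass. Since $W$ has at least two atoms, each at least $x$,

$$s\le2x\le w\qquad\text{and}\qquad x^2+y^2\le W_2.\tag{3}$$

The condition on the two smallest atoms limits the mass in the middle.

**Lemma 4.** *If $k\ge6$, then $w\le\sqrt{ab}$.*

*Proof:* Let $R=(a,b,W)$. For an unordered pair $\{u,v\}$ of atoms of $R$, put $r=R_1-u-v$ and $g=\sqrt{uv}$. Then $r\ge w\ge s$ and $g\le\sqrt{ab}$. Grouping each sum in (2) by its first two atoms gives $D(x,y)=\sum_{\{u,v\}}uv\,d(u,v)$, where

$$d(u,v)=uv(u+v)-(r-s)(u^2+v^2)-\tfrac32sr(u+v)+(x-y)^2(u+v)+2sxy.$$

Since $s\le u+v$, the last two terms total at most $(x^2+y^2)(u+v)$. By (3), $x^2+y^2\le sx\le sr/2$. Using also $u^2+v^2\ge g(u+v)$, we get

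$$\frac{d(u,v)}{u+v}\le g^2-(r-s)g-sr=(g+s)(g-r).$$

As $D(x,y)\ge0$, some pair has $g\ge r$. For that pair, $w\le r\le g\le\sqrt{ab}$. ∎

We now combine the conditions on four pairs.

**Lemma 5.** *$k\le5$.*

*Proof:* Suppose $k\ge6$. Lemma 4 gives $\sigma\ge2w$. Lemma 1 and (3) give $\sigma\le\frac52(1-\sigma)=\frac52(w+s)\le5w$. Thus

$$2w\le\sigma\le5w.\tag{4}$$

Moreover $b>x$. Otherwise $b=x\le w/2$, and $a\le\frac37$ gives $a\le\frac34(1-a)=\frac34(b+w+s)<2w$. Then $ab<w^2$, contrary to Lemma 4.

Fix $W$, and write $F$ as a polynomial in the elementary symmetric polynomials of $T=(a,b,x,y)$,

$$e_1=\sigma+s,\quad e_2=ab+\sigma s+xy,\quad e_3=ab\,s+\sigma xy,\quad e_4=ab\,xy.$$

Let $\partial_j=\partial/\partial e_j$. By Lemma 2 and the chain rule,

$$2D(x,y)=\partial_2F+(a+b)\,\partial_3F+ab\,\partial_4F,$$

and symmetrically for the other pairs in $T$. Consequently

$$2\left[D(x,y)+D(a,b)-D(a,y)-D(b,x)\right]=(a-x)(b-y)\,\partial_4F.$$

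Since $a\ge b>x\ge y$, Lemma 2 shows that the first two terms on the left are nonnegative and the last two vanish. Hence

$$\partial_4F\ge0.\tag{5}$$

We contradict (5) by computing $\partial_4F$. By (1),

$$F=T_{3211}+2T_{321}w+T_{311}W_2+T_{32}W_{11}+T_{211}W_3+2T_{31}W_{21}+\cdots,$$

where the omitted terms have degree at most three in $T$ and so do not involve $e_4$. In four variables the standard expansions are

$$\begin{aligned}
T_{3211}&=2e_4T_{21}=2e_4(e_1e_2-3e_3),\\
T_{321}&=e_1e_2e_3-3e_3^2+(4e_2-3e_1^2)e_4,\\
T_{311}&=2e_1^2e_3-4e_2e_3-2e_1e_4,\\
T_{32}&=e_1e_2^2-2e_1^2e_3-e_2e_3+5e_1e_4,\\
T_{211}&=2e_1e_3-8e_4,\\
T_{31}&=e_1^2e_2-2e_2^2-e_1e_3+4e_4.
\end{aligned}$$

Collect the coefficients of $e_4$, and substitute $2e_2=e_1^2-T_2$, $\,W_{11}=w^2-W_2$ and $W_{21}=wW_2-W_3$. The result is

$$\partial_4F=2(T_{21}-2wT_2)-2we_1^2+5w^2e_1-(7e_1-8w)W_2-16W_3.\tag{6}$$

Here $T_{21}-2wT_2=\sum_{z\in T}z^2(e_1-z-2w)$. The atoms $a$ and $b$ contribute

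$$ab\,\sigma-(2w-s)(a^2+b^2)\le\tfrac14\sigma^3-\tfrac12(2w-s)\sigma^2$$

to this sum. By (3), the atoms $x$ and $y$ contribute at most $e_1W_2$. Their contribution is absorbed by the $W_2$ term of (6), because $e_1\ge2w$ implies $2e_1\le7e_1-8w$. Therefore

$$\begin{aligned}\partial_4F&\le\tfrac12\sigma^3-(2w-s)\sigma^2-2w(\sigma+s)^2+5w^2(\sigma+s)\\&=\tfrac12\sigma^3-4w\sigma^2+5w^2\sigma+s\left[(\sigma-2w)^2+w^2\right]-2ws^2.\end{aligned}$$

Dropping the last term and using $s\le w$,

$$\begin{aligned}2\,\partial_4F&\le\sigma^3-6w\sigma^2+2w^2\sigma+10w^3\\&=(\sigma+w)(\sigma-2w)(\sigma-5w)-w^2\sigma.\end{aligned}$$

This is negative by (4), contradicting (5). ∎

Only four or five atoms remain possible, and one more application of Lemma 2 determines them.

**Theorem 6.** *Among all distributions, including those with infinite support or a continuous part, the unique PML distribution of 1112234 is $(\frac15,\frac15,\frac15,\frac15,\frac15)$. It gives the pattern probability $24/15625$.*

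*Proof:* By Lemmas 3 and 5, $P=(p_1,\ldots,p_k)$ with $k\in\{4,5\}$. Now take $x=p_1$ and $y=p_k$ in (2), with $s=x+y$. We claim that $D(x,y)>0$.

If $k=4$, then $R$ has two atoms, so $R_{311}=R_{211}=0$ and the claim is immediate.

If $k=5$, then $R$ has three atoms, each at most $x$. Let $\pi$ be their product. Muirhead's inequality gives $R_{32}\ge R_{311}$, $R_{31}\ge R_{211}$ and $R_{21}\ge6\pi$. Also $R_{211}=2\pi R_1\le6\pi x$ and $xR_{11}\ge6\pi$. Hence

$$D(x,y)\ge-3\pi xs+6\pi(x-y)^2+6\pi ys=3\pi(x^2-3xy+4y^2)>0.$$

In either case Lemma 2 forces $p_1=p_k$, so $P$ is uniform. The uniform distribution over four symbols has $F=24/4^7=24/16384$, and the one over five symbols has $F=120/5^7=24/15625$. The second value is larger, so $k=5$. ∎

## REFERENCES

[1] A. Orlitsky, N. P. Santhanam, K. Viswanathan, and J. Zhang, "On modeling profiles instead of values," in *Proceedings of the 20th Conference on Uncertainty in Artificial Intelligence*, 2004. arXiv:1207.4175.

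[2] J. Acharya, A. Orlitsky, and S. Pan, "The maximum likelihood probability of unique-singleton, ternary, and length-7 patterns," in *IEEE International Symposium on Information Theory*, 2009.

[3] J. Acharya, H. Das, A. Orlitsky, and S. Pan, "Algebraic computation of pattern maximum likelihood," in *IEEE International Symposium on Information Theory*, 2011.

[4] V. Timofte, "On the positivity of symmetric polynomial functions. Part I: General results," *Journal of Mathematical Analysis and Applications*, vol. 284, no. 1, pp. 174–190, 2003.

[5] H. Liu, O. Pikhurko, M. Sharifzadeh, and K. Staden, "Stability from graph symmetrisation arguments with applications to inducibility," arXiv:2012.10731, 2020.

[6] X. Liu, J. Ma, and T. Zhu, "The inducibility of Turán graphs," arXiv:2601.10548, 2026.

[7] C. Riener, "On the degree and half-degree principle for symmetric polynomials," *Journal of Pure and Applied Algebra*, vol. 216, no. 4, pp. 850–856, 2012.
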